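# AdaCap: Optimal Adaptation to Interpolation, Growth, and Noise Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth non-negative convex losses with growth exponent $\kappa>2$, Cheng and Duchi gave an adaptive method with error $\tilde O(n^{-\kappa/(\kappa-2)}+(f^\star/n)^{\kappa/(2\kappa-2)})$, and asked whether the first term is optimal. We show that the interpolation rate is governed by how quickly the stochastic gradients shrink with the loss. If their second moment is $O(f^p)$ with $p<2-2/\kappa$, the minimax rate is $n^{-\kappa/((2-p)\kappa-2)}$. Smoothness guarantees only $p=1$. Our method, AdaCap, attains this rate with high probability, down to error $O(f^\star)$. It needs no smoothness and no problem parameters, and it loses no factor of $\log n$. For smooth losses, a variance-reduced second phase reaches any accuracy, with optimal dependence on $f^\star$. Matching lower bounds answer Cheng and Duchi's question and determine the sample complexity of their problem up to a factor depending only on $\kappa$.

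## 1. Introduction

Given i.i.d. samples from a distribution $P$, we wish to solve

$$\text{minimize } f(x)=\mathbb E[F(x;S)]\quad\text{subject to } x\in\mathcal X. \tag{1}$$

The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Each $F(\cdot;s):\mathbb R^d\to\mathbb R_+$ is convex and non-negative, and $f$ is finite. We write $f^\star$ for the optimal value, $\mathcal X^\star$ for the set of minimizers, and $\Delta(x)=f(x)-f^\star$. The minimizer need not be unique. The problem *interpolates* if $f^\star=0$. Two further properties determine its difficulty.

**Definition 1 (growth)** *The problem has $(\lambda,\kappa)$-growth if $\Delta(x)\ge\frac\lambda\kappa\operatorname{dist}(x,\mathcal X^\star)^\kappa$ on $\mathcal X$.*

**Definition 2 (noise decay)** *For $p\ge0$, the problem has $(L,p)$-decay if $\mathbb E\|F'(x;S)\|^2\le Lf(x)^p$ on $\mathcal X$.*

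Lipschitz losses have decay with $p=0$, and $\beta$-smooth losses have $(2\beta,1)$-decay.

Cheng and Duchi [4, Theorem 6] consider $\beta$-smooth losses with $\kappa>2$. In terms of the total sample size $n$, their bound for AdaStar-G says that, with probability $1-\delta$,

$$\Delta(\hat x)\lesssim\Big(\frac{\beta\Lambda}{n}\Big)^{\frac\kappa{\kappa-2}}+\Big(\frac{\beta f^\star\Lambda}{n}\Big)^{\frac\kappa{2\kappa-2}},\qquad \Lambda=\log^2 n\cdot\log\frac{\log n}\delta. \tag{2}$$

The method takes $\beta$, $D$, and a lower bound $\underline\kappa>2$ as inputs, and its analysis uses bounded losses. They leave the optimality of the first term open.

We prove that both exponents in (2) are optimal over their class. We also show that a single method can remove the factors of $\log n$ on the whole class and be polynomially faster whenever $p>1$ and $f^\star$ is small.

### 1.1. Our contributions

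1. We introduce AdaCap, whose only numerical inputs are $n$ and $\delta$. It adapts to arbitrary growth and noise profiles, for losses that may be nonsmooth and unbounded, down to error $O(f^\star)$ (Theorem 5).

2. For $\beta$-smooth losses we extend it to AdaCap+, which also takes $\beta$. Let $\kappa>2$ and $p<2-2/\kappa$. Our main result, Theorem 7, shows that once $n/\log(1/\delta)$ is large enough, with probability $1-\delta$,
$$\Delta(\hat x)\le C_{\kappa,p}\left[\Big(\frac{L\log(1/\delta)}{\lambda^{2/\kappa}n}\Big)^{\frac{\kappa}{(2-p)\kappa-2}}+\Big(\frac{\beta f^\star\log(1/\delta)}{\lambda^{2/\kappa}n}\Big)^{\frac\kappa{2\kappa-2}}\right]. \tag{3}$$
The choice $(L,p)=(2\beta,1)$ is always valid, and it gives (2) with $\Lambda=\log(1/\delta)$.

3. We prove matching lower bounds against all estimators (Theorem 8). Both terms of (3) are optimal for the smooth class, and the first is optimal for interpolating problems at every $p<2-2/\kappa$. This includes the dependence on $\delta$.

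Our measure of cost is the number of samples. AdaCap reads each sample once, but may evaluate its loss or subgradient at $O(\log(n/\delta))$ points. For $p=1$, the second phase alone attains (3) with two gradients per sample. For nonsmooth losses we make no claim below the level $O(f^\star)$. Numerical constants are not optimized.

### 1.2. Related Work

Rates that improve with $f^\star$ for smooth losses are due to Srebro et al. [19]. Juditsky and Nesterov [11] introduced the restart scheme for unknown growth that underlies [4], and it loses logarithmic factors. Liu et al. [14] analyze that scheme under error bounds. They also give dimension-dependent small-loss rates for empirical risk minimization, with interpolation exponent $\kappa/(\kappa-1)$. Ramdas and Singh [18] prove lower bounds under growth with non-vanishing noise.

He et al. [7] show that Polyak steps adapt to Hölder smoothness and Hölder growth. Their stochastic result holds in expectation and assumes exact interpolation and a unique minimizer. Galli et al. [6] give high-probability bounds under smooth interpolation. Their extension beyond interpolation uses sub-Gaussian noise and a tuned step size.

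We build on several known tools. The capped Polyak step comes from Asi and Duchi [1], Berrada et al. [2], and Loizou et al. [15]. Carmon and Hinder [3] select a step size by testing trial runs. Lawrence et al. [12] estimate a distance to optimality and then optimize on fresh data. Our second phase is a form of SVRG [10] in its streaming version [5]; see [9, 13] for its instance optimality and its adaptivity to strong convexity. The median estimators come from [8, 16].

**Notation.** Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $\Delta_{\max}=\max_{\mathcal X}\Delta$. We let $F'(x;s)$ be a measurable subgradient whose second moment is bounded on $\mathcal X$. "$\beta$-smooth" means that every $F'(\cdot;s)$ is $\beta$-Lipschitz on $\mathbb R^d$. The letters $C,c$ denote positive absolute constants. Throughout, $\delta\in(0,1/8]$ and
$$k_i=2\lceil4\log(64i^2/\delta)\rceil+1 .$$

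## 2. Adapting to Noise Decay and Growth

We first describe a problem without assuming any power law.

**Definition 3 (profiles)** *For $t>0$, with suprema over $x\in\mathcal X$, let*
$$r(t)=\sup_{\Delta(x)\le t}\operatorname{dist}(x,\mathcal X^\star),\qquad V(t)=\sup_{\Delta(x)\le t}\mathbb E\|F'(x;S)\|^2,\qquad N(t)=1+\sup_{t'\ge t}\frac{V(t')r(t')^2}{t'^2}.$$

The quantity $N(t)$ is the natural sample cost of halving the error at level $t$. AdaCap pays this cost without knowing $t$, $r$, or $V$.

Its basic step is SGD with a capped Polyak step size. Each run reports a *score*, which is a discounted average of the losses it saw. If the cap is too small, the iterates cannot reach a better sublevel set, and the score is large. If the cap is large enough, the score must be small. We therefore scan caps downward until the score first becomes large, and then rerun on fresh data with a constant multiple of that cap. The analysis needs concentration for only one of the scanned runs, so there is no union bound over caps.

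> **Algorithm 1: Capped-SGD$(y,\eta,s_1,\dots,s_m)$**
>
> Set $x_1=y$. For $j=1,\dots,m$:
> - Set $g_j=F'(x_j;s_j)$ and $\alpha_j=\min\{\eta,F(x_j;s_j)/\|g_j\|^2\}$, with $\alpha_j=\eta$ if $g_j=0$.
> - Set $x_{j+1}=\Pi(x_j-\alpha_jg_j)$.
>
> The score is $\frac1{\eta m}\sum_j\alpha_jF(x_j;s_j)$. The output is $x_j$ for a uniformly random $j\le m$.

> **Algorithm 2: Trial$(y,m)$**
>
> 1. On $m$ fresh samples, compute the averages $\hat f$ of $F(y;s)$ and $\hat V$ of $\|F'(y;s)\|^2$. If $\hat f\hat V=0$, return $y$. Otherwise put $\eta_l=2^{-l}\hat f/\hat V$.
> 2. On one shared batch of $m$ fresh samples, run Capped-SGD from $y$ with each cap $\eta_l$, $0\le l\le\lceil\log_2m\rceil$. Let $\hat l$ be the smallest index whose score exceeds $2^{-20}\hat f$, or the last index if there is none.
> 3. On $m$ fresh samples, run Capped-SGD from $y$ with cap $2^{20}\eta_{\hat l}$, and return its output.

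> **Algorithm 3: AdaCap$(y,n,\delta)$**
>
> Let $m_i=\lfloor n/(8k_i\,i\log^2(ei))\rfloor$. For each $i\ge1$ with $m_i\ge1$, in decreasing order of $i$:
> 1. Form a list consisting of $y$ and the outputs of $k_i$ independent calls to Trial$(y,m_i)$.
> 2. Draw $k_i$ fresh blocks of $m_i$ samples. Replace $y$ by the listed point whose median block-average loss is smallest.
>
> Return $y$.

Stage $i$ uses at most $4k_im_i$ samples. Since $\sum_i1/(i\log^2(ei))\le2$, the total is at most $n$. The key property of a trial is the following.

**Lemma 4** *There is a $C$ such that, if $f^\star\le a/C$, $m\ge CN(a)$, and $64a<f(y)\le2^{13}a$, then Trial$(y,m)$ returns $x$ with $f(x)\le64a$ with probability at least $1/2$.*

Chaining this lemma over the stages gives the guarantee for AdaCap. Both proofs are in Appendix A.

**Theorem 5** *There is a $C$ such that the following holds. Let $\varepsilon>0$ satisfy $\varepsilon\ge Cf^\star$, and suppose that*
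$$n\ge C\log(1/\delta)\; i\log^3(ei)\,N(2^{i-1}\varepsilon)\quad\text{for every } i\ge1\text{ with }2^{i-1}\varepsilon<\Delta_{\max}.$$
*Then, from any initial point in $\mathcal X$, AdaCap returns $\hat x$ with $\Delta(\hat x)\le\varepsilon$ with probability at least $1-\delta/4$.*

## 3. Adapting to the Optimal Value

Once the error falls below $f^\star$, the loss no longer indicates how large the error is. For smooth losses we then subtract the gradient at an anchor point, which cancels the noise present at the optimum. What remains is a fixed error $\zeta$ in the estimated anchor gradient. Growth absorbs this error at level $t$ as soon as $\|\zeta\|r(t)\ll t$, so the step size can be chosen without knowing the growth or the noise.

> **Algorithm 4: Polish$(y,n,\delta,\beta)$**
>
> Let $m_i=\lfloor n/(4k_ii^2)\rfloor$ and $\eta_i=1/(2^{22}\beta k_ii^4)$. For each $i\ge1$ with $m_i\ge1$, in decreasing order of $i$:
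> 1. Average $F'(y;s)$ over each of $k_i$ fresh blocks of $m_i$ samples. Let $\hat g$ be the block average whose median distance to the $k_i$ block averages is smallest.
> 2. Set $x_1=\Pi(y-\eta_i\hat g)$. On $T=k_im_i$ fresh samples, iterate
> $$x_{j+1}=\Pi\big(x_j-\eta_i[F'(x_j;s_j)-F'(y;s_j)+\hat g]\big).$$
> 3. Replace $y$ by $\frac1T\sum_{j\le T}x_j$.
>
> Return $y$.

Polish uses at most $n$ samples. **AdaCap+** runs AdaCap and passes its output to Polish, so it uses at most $2n$ samples.

For $x^\star\in\mathcal X^\star$, let $\sigma^2=\mathbb E\|F'(x^\star;S)-f'(x^\star)\|^2\le2\beta f^\star$, and put
$$M(t)=\frac{(\sigma^2+\beta t)\,(r(t)^2+t/\beta)}{t^2}.$$

**Proposition 6** *There is a $C$ such that the following holds. Let the losses be $\beta$-smooth, fix $\varepsilon>0$, and run Polish from $y_0\in\mathcal X$. With probability at least $1-\delta/4$, its output $\hat x$ satisfies both statements below.*

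*(a) $f(\hat x)\le2f(y_0)$.*

*(b) $\Delta(\hat x)\le\varepsilon$, provided that $n\ge C\log(1/\delta)\,i^7M(2^i\varepsilon)$ for every $i\ge1$ with $2^{i-1}\varepsilon<2f(y_0)$.*

Part (a) ensures that Polish preserves any faster rate that AdaCap has achieved. The proposition is proved in Appendix B, and our main theorem in Appendix C.

**Theorem 7** *There is a $C$ such that the following holds. Let the problem have $(\lambda,\kappa)$-growth and $(L,p)$-decay, with $q:=2-p-2/\kappa>0$. For $\varepsilon>0$ put*
$$r_\varepsilon=\Big(\frac{\kappa\varepsilon}\lambda\Big)^{1/\kappa},\qquad n_1(\varepsilon)=\frac{Lr_\varepsilon^2}{q^2\varepsilon^{2-p}}+\log^2\Big(e+\frac{\Delta_{\max}}\varepsilon\Big).$$

*(a) If $\varepsilon\ge Cf^\star$ and $n\ge Cn_1(\varepsilon)\log(1/\delta)$, then AdaCap has error at most $\varepsilon$ with probability at least $1-\delta$.*

*(b) Let the losses be $\beta$-smooth and let $\kappa\ge2$. For any $\varepsilon>0$, AdaCap+ has error at most $\varepsilon$ with probability at least $1-\delta$ whenever*
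$$n\ge C\log(1/\delta)\left[n_1(\varepsilon)+\frac{\beta f^\star r_\varepsilon^2}{\varepsilon^2}+\frac{f^\star}\varepsilon\right].$$

For $\kappa>2$ and small $\varepsilon$, the $\log^2$ term is dominated by the first term of $n_1$, and $f^\star/\varepsilon$ is dominated by $\beta f^\star r_\varepsilon^2/\varepsilon^2$. Solving for $\varepsilon$ gives (3). Smoothness implies $\Delta_{\max}\le\beta D^2+f^\star$, so the threshold on $n/\log(1/\delta)$ in (3) is uniform over $f^\star$ in any bounded interval.

Growth also gives $M(t)\le\sigma^2r_t^2/t^2+\beta r_t^2/t+\sigma^2/(\beta t)+1$. For $\kappa>2$, the first three terms decay geometrically along $t=2^i\varepsilon$, and the last costs only an additive power of $\log(1/\varepsilon)$. Thus Polish alone attains (3) for $(L,p)=(2\beta,1)$, even with $\sigma^2$ in place of $\beta f^\star$.

**Example 1 (separable classification)** The motivating example of [4] has $F(x;z)=(1-xz)_+^\gamma$ with margins $z\ge1/x^\star$, and it has a growth exponent $\kappa>\gamma$. Take $\mathcal X=[0,B]\ni x^\star$, bounded $z$, and $\gamma>2$. Then
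$$|F'(x;z)|^2\lesssim\operatorname{dist}(x,\mathcal X^\star)^{\gamma-2}F(x;z).$$
By growth, the problem has decay with $p=1+(\gamma-2)/\kappa$. Theorem 7 gives the rate $n^{-\kappa/(\kappa-\gamma)}$, in place of $n^{-\kappa/(\kappa-2)}$. For $\gamma=4$ and uniformly distributed margins, $\kappa=5$, and the rate improves from $\tilde O(n^{-5/3})$ to $O(n^{-5})$.

**Example 2 (noiseless quartic regression)** Let $F(x;w)=\langle w,x-x^\star\rangle^4$, with $x^\star\in\mathcal X$, bounded $w$, and $\mathbb E\,ww^\top\succ0$. Then $r(t)^2\lesssim t^{1/2}$ and $V(t)\lesssim t^{3/2}$, so $N$ is bounded. For fixed $\delta$, Theorem 5 gives error $\exp(-\Omega(n/\log^3n))$, whereas (2) gives $\tilde O(n^{-2})$.

## 4. Lower Bounds

An estimator *solves* a class of problems if it has error at most $\varepsilon$ with probability at least $1-\delta$ on every member. It may be randomized, know $F$ and the class parameters, and use its $n$ samples in any way.

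**Theorem 8** *Let $\mathcal X=[-1,1]$, $\kappa>2$, and $\lambda>0$. The following hold for all sufficiently small $\varepsilon$, with a threshold that does not depend on $\delta$ or $\bar f$.*

*(a) Let $\beta\ge\kappa2^{\kappa+1}\lambda$ and $\bar f\ge0$. Solving the $\beta$-smooth problems with $(\lambda,\kappa)$-growth and $f^\star=\bar f$ requires*
$$n\ge c\log(1/\delta)\left[\frac{\beta r_\varepsilon^2}\varepsilon+\frac{\beta\bar fr_\varepsilon^2}{\varepsilon^2}\right].$$

*(b) Let $0\le p<2-2/\kappa$ and $L\ge\kappa^24^{\kappa+1}\lambda^{2-p}$. Solving the interpolating problems with $(\lambda,\kappa)$-growth and $(L,p)$-decay requires*
$$n\ge c\,(2-p)^2\log(1/\delta)\,\frac{Lr_\varepsilon^2}{\varepsilon^{2-p}}.$$

The conditions on $\beta$ and $L$ leave room for the prescribed growth across the whole interval. Both bounds match Theorem 7 up to factors depending only on $\kappa$ and $p$. Part (a) with $\bar f=0$ answers the question in [4]: the minimax rate for smooth interpolation with $\kappa$-growth is $(\log(1/\delta)/n)^{\kappa/(\kappa-2)}$. The proof is in Appendix D.

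## Appendix A. Proof of Theorem 5

### A.1. Supporting Lemmas

We write $\mathbb E_j$ for expectation conditional on everything drawn before $s_j$.

Suppose $\Delta(x)>t$, and let $u$ be the projection of $x$ onto $\mathcal X^\star$. The point $u+\frac t{\Delta(x)}(x-u)$ has error at most $t$ and also projects to $u$. Hence, for all $x\in\mathcal X$ and $K\ge1$,
$$\operatorname{dist}(x,\mathcal X^\star)\le r(t)\max\{1,\Delta(x)/t\},\qquad r(Kt)\le Kr(t). \tag{4}$$
The function $N$ is nonincreasing. Since $r$ and $V$ are nondecreasing, we also have $N(t/K)\le K^2N(t)$.

We will use the following *majority bound*, a case of Hoeffding's inequality. If $k$ independent events each have probability at least $7/8$, then more than half of them occur with probability at least $1-e^{-k/4}$.

Define
$$Q_\eta(x;s)=\min\Big\{F(x;s),\ \frac{F(x;s)^2}{\eta\|F'(x;s)\|^2}\Big\},$$
where the second entry is $+\infty$ if $F'(x;s)=0$. The score of Capped-SGD equals $\frac1m\sum_jQ_\eta(x_j;s_j)$.

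**Lemma 9** *For every $u\in\mathcal X$ and $0\le J\le m$, Capped-SGD satisfies*
$$\|x_{J+1}-u\|^2+\eta\sum_{j\le J}Q_\eta(x_j;s_j)\le\|y-u\|^2+2\eta\sum_{j\le J}F(u;s_j).$$

**Proof** Convexity and nonexpansiveness of $\Pi$ give
$$\|x_{j+1}-u\|^2\le\|x_j-u\|^2-2\alpha_j[F(x_j;s_j)-F(u;s_j)]+\alpha_j^2\|g_j\|^2.$$
We have $\alpha_j^2\|g_j\|^2\le\alpha_jF(x_j;s_j)=\eta Q_\eta(x_j;s_j)$ and $\alpha_jF(u;s_j)\le\eta F(u;s_j)$. Substitute these and sum. □

The next lemma says that suboptimal points produce large scores, however far from $\mathcal X^\star$ they lie.

**Lemma 10** *Let $a>0$, $H=aN(a)$, and $0<\eta\le r(a)^2/H$. If $\Delta(x)\ge a$, then*
$$\mathbb E\min\{Q_\eta(x;S),H\}\ge3a/4. \tag{5}$$
*Consequently, if each $x_j\in\mathcal X$ is determined before $s_j$ is drawn, then*
$$\mathbb P\Big(\Delta(x_j)\ge a\text{ for all }j\le m,\ \text{ and }\ \frac1m\sum_{j\le m}Q_\eta(x_j;s_j)\le\frac a4\Big)\le e^{-m/(8N(a))}. \tag{6}$$
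*Since $Q_\eta\le F$, the bound (6) also holds with $F$ in place of $Q_\eta$.*

**Proof** Write $t=\Delta(x)$ and $g=F'(x;S)$, and let $u$ be the projection of $x$ onto $\mathcal X^\star$. The variable $Z=(F(x;S)-F(u;S))_+$ satisfies
$$\mathbb EZ\ge t,\qquad Z\le F(x;S),\qquad Z\le r(t)\|g\|.$$
Put $w=a/t\le1$ and $b=r(t)^2/H\ge\eta$. Each of the three quantities $F(x;S)$, $F(x;S)^2/(\eta\|g\|^2)$, and $H$ is at least $wZ-bw^2\|g\|^2/4$. This is immediate for the first, and follows from the AM–GM inequality for the other two. Therefore
$$\mathbb E\min\{Q_\eta,H\}\ge a-\frac{a^2}{4H}\cdot\frac{V(t)r(t)^2}{t^2}\ge\frac{3a}4.$$

For (6), let $Y_j=\min\{Q_\eta(x_j;s_j),H\}/H\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_j(\frac12\mathbb E_jY_j-Y_j)\big)\le1$. On the event in (6), the exponent is at least $m(3a/8-a/4)/H=m/(8N(a))$. Markov's inequality completes the proof. □

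### A.2. Proof of Lemma 4

Let $u$ be the projection of $y$ onto $\mathcal X^\star$, and let $v$ be its projection onto $\{x\in\mathcal X:\Delta(x)\le a\}$. Put $\rho=\|y-u\|$ and $\rho_0=\|y-v\|$. Since $a<\Delta(y)\le2^{13}a$, Definition 3 and (4) give
$$0<\rho_0\le\rho\le2^{13}r(a),\qquad \rho^2\,\mathbb E\|F'(y;S)\|^2\le2^{26}a^2N(a). \tag{7}$$

Consider the following events.

- $\hat f>a/4$.
- $\rho^2\hat V\le2^{30}a^2N(a)$.
- On each of the first two batches, the average of $F(y;\cdot)$ is at most $2^{17}a$.
- On each of the first two batches, the average of $F(u;\cdot)$ is at most $2^{-24}a$.

By Lemma 10 and Markov's inequality, they all hold except with probability at most $e^{-C/8}+3/16+2^{25}/C$. We work on their intersection.

Convexity gives $\hat f\le2^{-24}a+\rho\hat V^{1/2}$, so $\hat f\le2\rho\hat V^{1/2}$. In particular the trial does not stop in step 1, and
$$\frac{\rho^2}{2^{32}aN(a)}\le\eta_0=\frac{\hat f}{\hat V}\le\frac{16\rho^2}a. \tag{8}$$
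The score threshold $2^{-20}\hat f$ lies in $(2^{-22}a,\ a/8]$.

**The selected cap is not too large.** If run $l$ exceeds the threshold, Lemma 9 with comparator $u$ gives $2^{-22}a<\rho^2/(\eta_lm)+2^{-23}a$. If no run exceeds it, then $\eta_{\hat l}\le\eta_0/m$, and (8) applies. In both cases
$$\eta_{\hat l}\le2^{23}\rho^2/(am).$$

**The selected cap is not too small.** Put $\eta_-=\rho_0^2/(2^{19}am)$. For large $C$, (7) and (8) give $\eta_-\le\eta_0$ and $\eta_-\le r(a)^2/(aN(a))$. Let $l^*$ be the smallest integer $l\ge0$ with $2^{-l}\eta_0\le\eta_-$. This index depends only on the first batch, and $\eta_{l^*}\ge\eta_-/2$.

If $l^*$ lies beyond the grid, then $\hat l\le l^*$. Otherwise, Lemma 9 with comparator $y$ shows that every iterate of run $l^*$ satisfies
$$\|x_j-y\|^2\le2\eta_-\,m\,2^{17}a=\rho_0^2/2.$$
All these iterates therefore have error greater than $a$. Apply (6) to this run, conditionally on the first batch. Outside a further event of probability at most $e^{-C/8}$, its score exceeds $a/4$, and again $\hat l\le l^*$. Thus $\eta_{\hat l}\ge\eta_-/2$.

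**The final run.** We have shown that the cap $\eta=2^{20}\eta_{\hat l}$ satisfies
$$\frac{\rho_0^2}{am}\le\eta\le\frac{2^{43}\rho^2}{am}\le\frac{r(32a)^2}{32a\,N(32a)},$$
where the last inequality holds for large $C$ by (7). Condition on the first two batches, and let $x$ be the output of the final run.

By Lemma 9 with comparator $v$, the expected score is at most $a+2f(v)\le5a$. By (5) at level $32a$, it is at least $24a\,\mathbb P(\Delta(x)\ge32a)$. Hence $f(x)\le64a$ except with conditional probability at most $5/24$.

The total failure probability is at most $3/16+5/24+2e^{-C/8}+2^{25}/C$, which is below $1/2$ for large $C$. □

### A.3. Proof of result

Consider a stage with parameters $k$ and $m$. Suppose that $\Delta(y)\le2t$, where $t\ge C'f^\star$ and $m\ge C'N(t)$ for a large absolute constant $C'$. We show that the stage's output has error at most $t$, except with probability $8e^{-k/8}$.

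Put $a=2^{-11}t$. Then $f(y)\le2^{13}a$ and $N(a)\le2^{22}N(t)$. Either $f(y)\le64a$ already, or Lemma 4 applies to every trial. So, with probability at least $1-2^{-k}$, the list contains a point with $f\le64a=t/32$.

Condition on the list. By Markov's inequality, each block average at that point is at most $t/4$ with probability at least $7/8$. At a listed point with $\Delta\ge t$, each block average exceeds $t/4$ with probability at least $7/8$, by Lemma 10. The majority bound and a union bound over the list show that no point with $\Delta\ge t$ is selected, except with total probability
$$2^{-k}+(k+1)e^{-k/4}\le8e^{-k/8}.$$

If $\varepsilon\ge\Delta_{\max}$, the theorem is trivial. Otherwise let $J$ be the largest $i$ with $2^{i-1}\varepsilon<\Delta_{\max}$. Since $k_i=O(\log(ei)\log(1/\delta))$, the hypothesis gives $m_i\ge C'N(2^{i-1}\varepsilon)\ge1$ for all $i\le J$.

The input to stage $J$ has error at most $\Delta_{\max}\le2^J\varepsilon$. Apply the stage guarantee with $t=2^{i-1}\varepsilon$ for $i=J,\dots,1$. The total failure probability is at most $\sum_i8e^{-k_i/8}\le\sum_i\delta/(8i^2)\le\delta/4$. □

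## Appendix B. Proof of Proposition 6

### B.1. Supporting Lemmas

**Lemma 11** *Let the losses be $\beta$-smooth. Fix $x,y\in\mathcal X$ and $u\in\mathcal X^\star$, and let $h=F'(x;S)-F'(y;S)$. Then:*

1. *$\mathbb E\|F'(y;S)\|^2\le2\beta f(y)$ and $\mathbb E\|F'(y;S)-F'(u;S)\|^2\le2\beta\Delta(y)$.*
2. *$\mathbb E\|h\|^2\le4\beta(\Delta(x)+\Delta(y))$.*
3. *For $U=\mathcal X^\star$ or $U=\{y\}$, almost surely $\|h\|\le\beta(\operatorname{dist}(x,U)+\operatorname{dist}(y,U))$.*

**Proof** A gradient step of size $1/\beta$ lowers $F$ by at least $\|F'\|^2/(2\beta)$. Non-negativity therefore gives $\|F'\|^2\le2\beta F$.

A convex $\beta$-smooth function $\phi$ on $\mathbb R^d$ satisfies [17, Theorem 2.1.5]
$$\|\phi'(y)-\phi'(u)\|^2\le2\beta[\phi(y)-\phi(u)-\langle\phi'(u),y-u\rangle].$$
Apply this to $F(\cdot;S)$, take expectations, and use $\langle f'(u),y-u\rangle\ge0$. This proves item 1, and item 2 follows.

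Item 1 also shows that the sample gradients at any two fixed minimizers agree almost surely. Applying this to the projections of $x$ and $y$ proves item 3 for $U=\mathcal X^\star$. For $U=\{y\}$, item 3 is smoothness. □

The next lemma analyzes the inner loop against a target set $U$. The choice $U=\mathcal X^\star$ will show progress, and the choice $U=\{y\}$ will show stability.

**Lemma 12** *Fix $y\in\mathcal X$, $\hat g=f'(y)+\zeta$, $\omega\in(0,1/32]$, $k\ge1$, and $0<\eta\le\omega^2/(2^{12}\beta k)$. Let $\tau>0$, and assume that either $U=\mathcal X^\star$ and $\tau\ge\Delta(y)$, or $U=\{y\}$ and $\tau=f(y)$. Let $\Delta_U$ be the value of $\Delta$ on $U$, and put $R=2\sqrt{\eta T\tau}$. Suppose that*

*(i) $\operatorname{dist}(y,U)^2\le\omega\eta T\tau$;*

*(ii) $2\eta\|\zeta\|^2\le\omega\tau$;*

*(iii) $\|\zeta\|\operatorname{dist}(x,U)\le\omega(\Delta(x)+\tau)$ for all $x\in\mathcal X$ with $\operatorname{dist}(x,U)\le2R$.*

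*Then, with probability at least $1-e^{-k}$, the average $\bar x$ of $T$ inner iterates with step size $\eta$ satisfies $\Delta(\bar x)\le\Delta_U+12\omega\tau$.*

**Proof** Put $h_j=F'(x_j;s_j)-F'(y;s_j)$, $z_1=y$, and $z_{j+1}=x_j-\eta h_j$. Then $x_j=\Pi(z_j-\eta\hat g)$ for every $j$. Let $u_j$ be the projection of $z_j$ onto $U$, and define
$$d_j=\|z_j-u_j\|,\qquad W_j=\Delta(x_j)+\tau,\qquad \xi_j=\tfrac\eta2\|h_j\|^2-\langle h_j,x_j-u_j\rangle.$$
The points $z_j,x_j,u_j$ are determined before $s_j$ is drawn. Let $T_0$ be the first $j$ with $d_j>R$, or $\infty$ if there is none. By (i), $T_0>1$. In the next two steps we take $j<T_0$.

**Bounding the increments.** For $u\in U$ we have $\|\Pi(u-\eta f'(y))-u\|\le\eta\sqrt{2\beta\tau}$. When $U=\{y\}$, this follows from $\|f'(y)\|^2\le2\beta f(y)$. When $U=\mathcal X^\star$, it follows from $u=\Pi(u-\eta f'(u))$ and Lemma 11. With (ii), we get
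$$\|x_j-u_j\|\le d_j+\eta\|\zeta\|+\eta\sqrt{2\beta\tau}\le2R.$$
Lemma 11 now gives $\|h_j\|\le3\beta R$ and $\mathbb E_j\|h_j\|^2\le4\beta W_j$. Hence
$$|\xi_j|\le3R\|h_j\|\le9\beta R^2,\qquad \mathbb E_j\xi_j^2\le36\beta R^2W_j. \tag{9}$$

**One step.** The optimality condition for the projection defining $x_j$ gives
$$2\eta\langle\hat g,x_j-u_j\rangle\le d_j^2-\|x_j-u_j\|^2-\|x_j-z_j\|^2.$$
Also $d_{j+1}^2\le\|z_{j+1}-u_j\|^2=\|x_j-u_j\|^2+2\eta\xi_j$. Combine these and use $\hat g+\mathbb E_jh_j=f'(x_j)+\zeta$ to obtain
$$\frac{d_{j+1}^2-d_j^2}{2\eta}\le-\frac{\|x_j-z_j\|^2}{2\eta}-\langle f'(x_j)+\zeta,x_j-u_j\rangle+2\eta\beta W_j+\xi_j-\mathbb E_j\xi_j.$$
We have $\|x_j-u_j\|\le2\|x_j-z_j\|+\operatorname{dist}(x_j,U)$. Young's inequality, (ii), and (iii) then give
$$\|\zeta\|\,\|x_j-u_j\|\le\frac{\|x_j-z_j\|^2}{2\eta}+2\omega W_j.$$
By convexity and $2\eta\beta\le\omega$, it follows that
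$$\frac{d_{j+1}^2-d_j^2}{2\eta}\le\Delta_U-\Delta(x_j)+3\omega W_j+\xi_j-\mathbb E_j\xi_j. \tag{10}$$

**Summing.** Put $\nu=\omega/(36\beta R^2)$. By (9) and the bound $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\nu\sum_{j\le J,\ j<T_0}(\xi_j-\mathbb E_j\xi_j-\omega W_j)\Big),\qquad J=0,\dots,T,$$
is a supermartingale. By Ville's inequality, it never exceeds $e^k$, with probability at least $1-e^{-k}$. Moreover, $k/\nu=144\beta\eta kT\tau/\omega\le\omega T\tau$.

On this event, summing (10) and using (i) gives, for every $J\le T$ with $J<T_0$,
$$\frac{d_{J+1}^2}{2\eta}+(1-4\omega)\sum_{j\le J}\Delta(x_j)\le T(\Delta_U+6\omega\tau)\le2T\tau.$$
Thus $d_{J+1}\le R$, and by induction $T_0>T$. Taking $J=T$, and using Jensen's inequality and $\Delta_U\le\tau$, we conclude that
$$\Delta(\bar x)\le\frac{\Delta_U+6\omega\tau}{1-4\omega}\le\Delta_U+12\omega\tau.\qquad\square$$

### B.2. Proof of result

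Consider stage $i$, conditionally on its anchor $y$, and write $m=m_i$ and $k=k_i$. By Lemma 11,
$$v:=\mathbb E\|F'(y;S)-f'(y)\|^2\le\min\{2\beta f(y),\ 2\sigma^2+4\beta\Delta(y)\}.$$
By Markov's inequality and the majority bound, more than half of the block averages lie within $b=\sqrt{8v/m}$ of $f'(y)$, with probability at least $1-e^{-k/4}$. Each of these has median distance at most $2b$, and so $\hat g$ does too. Any two majorities intersect, so $\zeta=\hat g-f'(y)$ satisfies
$$\|\zeta\|^2\le9b^2=72v/m. \tag{11}$$
We condition on such a $\hat g$.

**Part (a).** If $f(y)=0$, then $\hat g=0$ almost surely and the stage returns $y$. Otherwise, apply Lemma 12 with $U=\{y\}$, $\tau=f(y)$, and $\omega=1/(32i^2)$. Note that $\eta_i=\omega^2/(2^{12}\beta k)$.

Condition (i) is trivial. By (11), $\|\zeta\|^2\le144\beta\tau/m$, which gives (ii). Since $R^2=\omega^2m\tau/(2^{10}\beta)$, it also gives $2R\|\zeta\|\le\omega\tau$, and hence (iii).

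The stage therefore multiplies $f$ by at most $1+3/(8i^2)$. The product of these factors is at most $e^{\pi^2/16}<2$. So every anchor, and the final output, has $f\le2f(y_0)$.

**Part (b).** If $\varepsilon\ge2f(y_0)$, part (a) suffices. Otherwise let $J$ be the largest $i$ with $2^{i-1}\varepsilon<2f(y_0)$. For $i\le J$, the hypothesis gives $m_i\ge C'i^4M(2^i\varepsilon)\ge1$, where $C'$ can be made as large as needed. By the proof of (a), the anchor entering stage $J$ has error at most $2^J\varepsilon$.

Suppose the anchor of stage $i\le J$ has error at most $\tau=2^i\varepsilon$. Apply Lemma 12 with $U=\mathcal X^\star$ and $\omega=1/32$.

- Condition (i) holds because $M(\tau)\ge\beta r(\tau)^2/\tau$ and $\eta_iT=m/(2^{22}\beta i^4)$.
- Condition (ii) follows from (11) and $M(\tau)\ge(\sigma^2+\beta\tau)/(\beta\tau)$.
- By (11) and $M(\tau)\ge(\sigma^2+\beta\tau)r(\tau)^2/\tau^2$, we have $\|\zeta\|r(\tau)\le\omega\tau$. Together with (4), this gives (iii).

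The output of the stage thus has error at most $12\tau/32\le\tau/2$. Induction over $i=J,\dots,1$ proves (b).

For both parts together, stage $i$ fails with probability at most $e^{-k_i/4}+2e^{-k_i}\le\delta/(8i^2)$. These probabilities sum to at most $\delta/4$. □

## Appendix C. Proof of Theorem 7

**Part (a).** Growth gives $r(t)\le r_t$. For $t\ge f^\star$, decay gives $V(t)\le L(2t)^p\le4Lt^p$. The quantity $r_t^2t^{p-2}$ is proportional to $t^{-q}$, so
$$N(2^{i-1}\varepsilon)\le1+4\cdot2^{-q(i-1)}\,\frac{Lr_\varepsilon^2}{\varepsilon^{2-p}}.$$
We have $i\log^3(ei)=O(i^2)$ and $\sup_ii^22^{-q(i-1)}=O(q^{-2})$. The indices in Theorem 5 satisfy $i=O(\log(e+\Delta_{\max}/\varepsilon))$. The hypothesis of Theorem 5 therefore holds, and (a) follows with failure probability at most $\delta/4$.

**Part (b).** Let $C_1\ge1$ be the constant just obtained, and put $\varepsilon_1=\max\{\varepsilon/4,C_1f^\star\}$. Then $n_1(\varepsilon_1)\le16n_1(\varepsilon)$. By part (a), with probability at least $1-\delta/4$, AdaCap returns $y_0$ with $f(y_0)\le\varepsilon_1+f^\star\le2\varepsilon_1$. Condition on such a $y_0$.

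If $\varepsilon_1=\varepsilon/4$, Proposition 6(a) gives $\Delta(\hat x)\le f(\hat x)\le\varepsilon$.

Otherwise $f(y_0)\le2C_1f^\star$, so every level $t=2^i\varepsilon$ in Proposition 6(b) is at most $8C_1f^\star$. For $\kappa\ge2$, the ratio $r_t^2/t$ is nonincreasing. Using $\sigma^2\le2\beta f^\star$, we obtain
$$M(t)\le(2+8C_1)\frac{\beta f^\star}t\Big(\frac{r_t^2}t+\frac1\beta\Big)\le(2+8C_1)\,2^{-i}\Big(\frac{\beta f^\star r_\varepsilon^2}{\varepsilon^2}+\frac{f^\star}\varepsilon\Big).$$
Since $i^72^{-i}$ is bounded, Proposition 6(b) applies and gives $\Delta(\hat x)\le\varepsilon$. The total failure probability is at most $\delta/2$. □

## Appendix D. Proof of Theorem 8

### D.1. Supporting Lemma

Put $\rho=r_\varepsilon/4$, and take $\varepsilon$ small enough that $\rho<1$. On $[-1,1]$ define
$$\phi(x)=\frac\lambda\kappa\big(2(|x|-\rho)_+\big)^\kappa,$$
and continue $\phi$ along its tangent lines outside this interval. This function is convex, non-negative, and $\kappa2^\kappa\lambda$-smooth. For an exponent $\mu\in[1,\kappa]$ and $\theta=\pm\rho$, put
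$$\psi_\theta(x)=2\varepsilon\,(|x-\theta|/\rho)^\mu.$$

**Lemma 13** *Suppose a loss $F$ and distributions $P_{\pm\rho}$ give problems with $\Delta=\phi+\psi_{\pm\rho}$. Then both problems have $(\lambda,\kappa)$-growth. If $\sum_s\sqrt{P_\rho(s)P_{-\rho}(s)}\ge1-h$ with $h\le1/2$, then solving both requires $n\ge\log(1/\delta)/(12h)$.*

**Proof** If $|x-\theta|\le r_\varepsilon$, then
$$\tfrac\lambda\kappa|x-\theta|^\kappa=\varepsilon(|x-\theta|/r_\varepsilon)^\kappa\le\psi_\theta(x).$$
If $|x-\theta|>r_\varepsilon=4\rho$, then $2(|x|-\rho)\ge|x-\theta|$, so $\phi(x)\ge\frac\lambda\kappa|x-\theta|^\kappa$. This proves growth.

An error of at most $\varepsilon$ forces $|x-\theta|<\rho$, so the sign of the estimate identifies $\theta$. We now use Le Cam's two-point argument. The two error probabilities of any test sum to at least $\sum\min\{P_\rho^n,P_{-\rho}^n\}$. By Cauchy–Schwarz,
$$2\delta\ge\sum\min\{P_\rho^n,P_{-\rho}^n\}\ge\tfrac12\Big(\sum\sqrt{P_\rho^nP_{-\rho}^n}\Big)^2\ge\tfrac12(1-h)^{2n}\ge\tfrac12e^{-4nh}.$$
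Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$. □

### D.2. Proof of result

Both constructions use the sample space $\{-1,0,1\}$.

**Part (a).** Take $\mu=2$, and put
$$\alpha=\frac{8\varepsilon}{\beta\rho^2},\qquad b=\rho\sqrt{1+\frac{\bar f}{2\varepsilon}},\qquad F(x;s)=\phi(x)+\frac\beta4|s|\,(x-sb)^2.$$
The losses are convex, non-negative, and $\beta$-smooth. Since $\kappa>2$, we have $\alpha\le1/2$ for small $\varepsilon$.

Let $P_\theta(0)=1-\alpha$ and $P_\theta(\pm1)=\frac\alpha2(1\pm\theta/b)$. Then
$$f(x)=\phi(x)+\frac{\alpha\beta}4\big[(x-\theta)^2+b^2-\rho^2\big]=\phi(x)+\psi_\theta(x)+\bar f,$$
so $f^\star=\bar f$. The affinity of the two distributions is
$$1-\alpha+\alpha\sqrt{1-\rho^2/b^2}\ge1-h,\qquad h=\alpha\rho^2/b^2.$$
Here $1/h=\beta r_\varepsilon^2(2\varepsilon+\bar f)/(256\varepsilon^2)$, and Lemma 13 gives the claim.

**Part (b).** Take $\mu=2/(2-p)\in[1,\kappa)$, and put
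$$\alpha=\frac{2\mu^2(2\varepsilon)^{2-p}}{L\rho^2},\qquad F(x;0)=\frac{\phi(x)}{1-\alpha},\qquad F(x;\pm1)=\frac{\psi_{\pm\rho}(x)}\alpha.$$
The quantity $\alpha$ is proportional to $\varepsilon^{2-p-2/\kappa}$, so $\alpha\le1/2$ for small $\varepsilon$. Let $P_\theta$ put mass $1-\alpha$ on $0$ and mass $\alpha$ on $\operatorname{sign}\theta$. Then $f=\phi+\psi_\theta$ and $f^\star=0$.

It remains to verify decay. Since $2-2/\mu=p$,
$$|\psi_\theta'|^2\le\mu^2(2\varepsilon)^{2-p}\rho^{-2}\psi_\theta^p=\tfrac12\alpha L\psi_\theta^p.$$
For $x\in[-1,1]$, write $w=2(|x|-\rho)_+\le2$. Since $2\kappa-2-p\kappa>0$,
$$|\phi'|^2=4\lambda^{2-p}\kappa^pw^{2\kappa-2-p\kappa}\phi^p\le\kappa^24^\kappa\lambda^{2-p}\phi^p\le\tfrac14L\phi^p.$$
Therefore
$$\mathbb E|F'(x;S)|^2=\frac{|\phi'(x)|^2}{1-\alpha}+\frac{|\psi_\theta'(x)|^2}\alpha\le Lf(x)^p.$$
The affinity of the two distributions is $1-\alpha$, and Lemma 13 with $h=\alpha$ gives the claim. □
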